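# Bootstrap Error Counts for Gene Subsets Selected from a Normal Mean: The Critical Factor Is 1 + √2

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A list of selected genes is often reported with its bootstrap sensitivity and positive predictive value. The consistency theory of van der Laan and Bryan (2001) keeps all genes away from the selection boundary, so that the list is eventually free of errors. We ask what the same bootstrap output says about a list that does contain errors.

We assume multivariate normal data and a subset rule that depends only on the mean. The number of genes, their means and their covariance are unrestricted. For cutoff rules, errors are counted against the target subset. For general rules, they are counted against the set of genes whose expected bootstrap frequency exceeds one half. We bound the actual number of errors by $c$ times the upper $\alpha$-quantile of the bootstrap number of errors. If $c>1+\sqrt2$, the worst-case failure probability is $\alpha^{1-o(1)}$ as the sample size grows and then $\alpha\to0$. If $c<1+\sqrt2$, this is false even for a cutoff rule with equicorrelated genes, and over general rules the failure probability does not tend to zero.

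When the covariance is known, we prove an exact exponential inequality with the optimal constant $1+\sqrt2$, valid for all lists simultaneously. For cutoff rules with estimated covariance, the factor 3 gives an explicit guarantee at every sample size.

*Some key words:* Gene selection, noise stability, parametric bootstrap, positive predictive value, sensitivity.

## 1. INTRODUCTION

### 1.1. *Subset selection context*

Van der Laan and Bryan (2001) treat a set of interesting genes as a parameter. A rule applied to the population gives a target subset $\mathcal S$. The same rule gives $\hat S$ on the sample and $\tilde S$ on a parametric bootstrap sample. The agreement of $\tilde S$ with $\hat S$ is then used to assess the agreement of $\hat S$ with $\mathcal S$. With $n$ subjects and $p$ genes, they show that the three sets eventually coincide if $n/\log p\to\infty$ and there is a gap around the cutoffs. For smaller samples they suggest reading the bootstrap as a simulation study. We ask whether that simulation yields a confidence statement about the errors actually made.

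The bootstrap can be inconsistent at a boundary (Andrews, 2000) and for nearly tied ranks (Hall and Miller, 2009). Efron and Tibshirani (1998) study the confidence attached to a single bootstrap frequency. Stability selection bounds expected numbers of errors (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Arlot, Blanchard and Roquain (2010) give nonasymptotic resampling bounds for norms of the error in a mean.

Confidence bounds on false positives are available from multiple testing (Genovese and Wasserman, 2006; Goeman and Solari, 2011; Davenport, Thirion and Neuvial, 2022). They are calibrated on null distributions, whereas our question concerns the plug-in count $|\tilde S\triangle\hat S|$. Closest in spirit is the enlargement of credible sets into confidence sets (Szabó, van der Vaart and van Zanten, 2015). Kleijn and van Waaij (2021) carry this out in Hamming distance for a block model, with guarantees that depend on how well the communities are separated. Our results need no separation, and they identify the critical enlargement.

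### 1.2. *Overview of the results*

Some enlargement is necessary. A gene exactly on a cutoff is misclassified with probability 1/2, but with known variance the bootstrap changes its status with probability only 1/4. This suggests doubling the bootstrap error count.

Correlation makes doubling insufficient, but the further cost is limited. For normal data and rules based on the mean, the critical factor is
$$c_*=1+\sqrt2,$$
in the sense of Theorems 3.1 and 3.2. It is forced by a simple cutoff rule. No other such rule or covariance matrix requires more, provided errors are counted against the reference subset of section 2.1.

### 1.3. *Relevance of the assumptions*

The proofs use normality throughout, and we make no claim for truncated or other nonnormal data.

The restriction to rules based on the mean cannot simply be dropped. Take $p\ge n$ and $\Sigma=I$, and select gene 1 when the $(1,2)$ entry of the projection onto the range of the sample covariance is positive. The bootstrap preserves this range, so $\tilde S=\hat S$ almost surely. Yet $\hat S$ differs from any fixed set with probability at least 1/2.

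### 1.4. *Organization of the paper*

Section 2 defines the error counts. Section 3 states the theorems and proves the upper bounds, and section 4 proves the lower bounds. Section 5 relates the results to the leukemia analysis of van der Laan and Bryan.

## 2. THE ERROR COUNTS AND THE PARAMETRIC BOOTSTRAP

### 2.1. *Rules and reference subsets*

We observe $n\ge2$ independent $N_p(\mu,\Sigma)$ vectors, with sample mean $\hat\mu$ and sample covariance $\hat\Sigma$, computed with divisor $m=n-1$. A *rule* is a Borel map $S$ from $\mathbb R^p$ to the subsets of a finite set, whose elements we call genes. Put
$$\mathcal S=S(\mu),\qquad \hat S=S(\hat\mu),\qquad \tilde S=S(\tilde\mu),$$
where $\tilde\mu\sim N(\hat\mu,\hat\Sigma/n)$ given the data. We sample directly from this possibly singular law and ignore Monte Carlo error. Conditional probability and expectation given the data are denoted by $P^*$ and $E^*$.

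The bootstrap single-gene probabilities are $\hat p_j=P^*(j\in\tilde S)$. A nonrandom set $S^\dagger$ is a *majority subset* if $E\hat p_j\ge1/2$ for $j\in S^\dagger$ and $E\hat p_j\le1/2$ otherwise. Shah and Samworth (2013) also define their target through selection probabilities. Some such device is needed for general rules, because a rule can be altered at the single point $\mu$.

A *cutoff rule* has the form $S(\mu)=\{j:\beta_j^\top\mu>C_j\}$ for fixed vectors $\beta_j$ and constants $C_j$. This includes two-sided screens, with over-expression and under-expression listed separately. Since $\tilde\mu-\mu$ is symmetric about zero, the target $\mathcal S$ of a cutoff rule is a majority subset. For cutoff rules we always take $S^\dagger=\mathcal S$.

### 2.2. *Quality measures*

The actual and bootstrap numbers of errors are
$$D=|\hat S\triangle S^\dagger|,\qquad \tilde D=|\tilde S\triangle\hat S|=|\hat S|(1-\widetilde{sens})+|\tilde S|(1-\widetilde{ppv}),$$
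where $\widetilde{sens}$ and $\widetilde{ppv}$ are the bootstrap sensitivity and positive predictive value. If $D\le k<|\hat S|$, the actual sensitivity and predictive value relative to $S^\dagger$ are both at least $1-k/|\hat S|$.

Let $\hat r_\alpha$ be the smallest integer $r\ge0$ with $P^*(\tilde D>r)\le\alpha$. For $c>0$ and $0<\alpha<1$,
$$D>c\,\hat r_\alpha\quad\Longleftrightarrow\quad \hat u:=P^*(c\tilde D\ge D)\le\alpha. \tag{1}$$

### 2.3. *A standardized representation*

Choose $L$ with $LL^\top=\Sigma/n$. We may write
$$\hat\mu=\mu+LX_0,\qquad \hat\Sigma/n=LVL^\top,\qquad V=m^{-1}\sum_{i=1}^mX_iX_i^\top,$$
with $X_0,\dots,X_m$ independent standard normal vectors. Let $R=(\chi^2_m/m)^{1/2}$ be independent of these. Then for $i\ge1$,
$$\pm RX_i\sim N(0,V)\quad\text{given }(X_0,V). \tag{2}$$
To see this, multiply the matrix $(X_1,\dots,X_m)$ on the right by an independent uniform orthogonal matrix $O$. This preserves its law and the value of $V$, and $R$ times a column of $O$ is $N(0,I_m/m)$. Note also that
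$$E|R-1|\le E|R^2-1|\le\tau:=\sqrt{2/m}.$$

Write $s(x)=S(\mu+Lx)\triangle S^\dagger$ for the set of errors at $x$, so that $D=|s(X_0)|$. Throughout, $Z,Z'$ are standard normal vectors and $N,N'$ are standard normal scalars, independent of each other and of $R$. By (2), the majority property says that
$$P\{j\in s(Z+RZ')\}\le1/2\quad\text{for every }j. \tag{3}$$
We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. COVERAGE THEORY

The first two theorems concern the bootstrap just described, with estimated covariance.

**THEOREM 3.1 (COVERAGE).** *There is an absolute constant $K$ with the following property. Let $c>c_*$, $\epsilon=1/c_*-1/c$ and $\delta=\epsilon/K$. Suppose that $0<2\alpha\le\delta$ and $m\ge2(3+z_\alpha)^2/\delta^2$. Then for all $p,\mu,\Sigma$, every rule and every majority subset,*
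$$P(D>c\,\hat r_\alpha)\le\bar\Phi\big(z_{2\alpha}-\sqrt2\,z_\delta\big)+e^{-m\alpha/4}.$$

Define
$$\Psi_c(\alpha)=\limsup_{n\to\infty}\ \sup\ P(D>c\,\hat r_\alpha),$$
where the supremum is over $p,\mu,\Sigma$, rules and majority subsets. Define $\Psi^0_c(\alpha)$ in the same way using only cutoff rules.

**THEOREM 3.2 (CRITICAL FACTOR).**

*(i) If $c>c_*$, both $\Psi_c(\alpha)$ and $\Psi_c^0(\alpha)$ equal $\alpha^{1-o(1)}$ as $\alpha\to0$.*

*(ii) If $0<c<c_*$, there is $\kappa<1$ such that $\Psi_c^0(\alpha)\ge\alpha^\kappa$ for all small $\alpha$. Moreover $\inf_\alpha\Psi_c(\alpha)>0$.*

*(iii) There is an absolute constant $K'$ such that, for each sufficiently small $\epsilon=1/c_*-1/c>0$ and all sufficiently small $\alpha$,*
$$\Psi_c(\alpha)\ge\bar\Phi\big(z_\alpha-\sqrt2\,z_{K'\epsilon}\big).$$

Part (iii) shows that, over general rules, the shift $\sqrt2z_\delta$ in Theorem 3.1 is asymptotically correct as $c\downarrow c_*$.

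With known covariance, the constant $c_*$ itself appears in an inequality with no remainder.

**THEOREM 3.3 (EXPONENTIAL INEQUALITY).** *Suppose the bootstrap draws $\tilde\mu$ from $N(\hat\mu,\Sigma/n)$, and let $S^\dagger$ be a majority subset for this bootstrap. For all $n,p,\mu,\Sigma$, every rule and every $\lambda>0$,*
$$E\ \max_T\ \frac{\exp(\lambda|T\triangle S^\dagger|)}{E^*\exp(c_*\lambda|T\triangle\tilde S|)}\le1, \tag{4}$$
*where the maximum is over all lists of genes. The statement is false for every smaller constant. Also, for every $\theta>0$,*
$$E\ \max_T\ \frac{\exp(\lambda|T\setminus S^\dagger|)}{E^*\exp\big[\lambda\{(2+\theta)|T\setminus\tilde S|+\theta^{-1}|\tilde S\setminus T|\}\big]}\le1. \tag{5}$$

Fix $\lambda$ in advance. By Markov's inequality, with probability at least $1-\alpha$, every list $T$ satisfies
$$|T\triangle S^\dagger|\le\lambda^{-1}\big\{\log E^*e^{c_*\lambda|T\triangle\tilde S|}+\log(1/\alpha)\big\}.$$
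The list may therefore be chosen after inspecting the $\hat p_j$. Inequality (5) bounds false positives in the same way.

The last theorem returns to estimated covariance and trades a larger factor for explicit constants.

**THEOREM 3.4 (SMALL SAMPLES).** *Let $\pi_n=P(\chi^2_m\ge m)$. For every cutoff rule, all $n\ge2$, $p,\mu,\Sigma$ and $0<\alpha<1$,*
$$P\big(|\hat S\triangle\mathcal S|>3\hat r_\alpha\big)\le\frac1n+\frac{4m\alpha}{n\pi_n}.$$

For example, $\pi_{27}>0.46$, so with $n=27$ and $\alpha=0.005$ the right side is below 0.08.

### 3.1. *Gaussian inequalities*

Let $\Gamma_\rho(w,v)$ be the probability that a standard bivariate normal pair with correlation $\rho$ lies below $(\Phi^{-1}(w),\Phi^{-1}(v))$. Let $Z$ and $Z_\rho$ be jointly normal standard vectors with cross-covariance $\rho I$. We use four published results, each valid in every dimension.

**(G1)** If $A$ is closed and $P(Z\in A)\ge\bar\Phi(t)$, then $P\{\operatorname{dist}(Z,A)\le r\}\ge\Phi(r-t)$ for $r\ge0$ (Borell, 1975; Sudakov and Tsirelson, 1978).

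**(G2)** For $0\le\rho<1$ and Borel sets $B,B'$, we have $P(Z\in B,Z_\rho\in B')\le\Gamma_\rho\{P(Z\in B),P(Z\in B')\}$ (Borell, 1985).

**(G3)** Square-integrable functions of $Z$ and of $Z_\rho$ have correlation at most $|\rho|$ in absolute value (Gebelein, 1941).

**(G4)** If a law $\nu$ has finite relative entropy $\mathrm{KL}(\nu)$ with respect to the law of $Z$, there is a function $X$ of $Z$ with law $\nu$ and $E\|X-Z\|^2\le2\,\mathrm{KL}(\nu)$ (Talagrand, 1996, with the map of Brenier, 1991).

The constant $c_*$ comes from the following lemma.

**LEMMA 3.1.** *For $0\le w\le1$, $0\le v\le1/2$, $\theta>0$ and $\Gamma=\Gamma_{1/\sqrt2}(w,v)$,*
$$w\le(2+\theta)(w-\Gamma)+\theta^{-1}(v-\Gamma).$$
*In particular, $\theta=\sqrt2-1$ gives $w\le c_*(w+v-2\Gamma)$.*

*Proof.* The case $v=0$ is trivial. Otherwise put $h=-\sqrt2\,\Phi^{-1}(v)\ge0$. The events $B=\{N\le\Phi^{-1}(w)\}$ and $W=\{N+N'\le-h\}$ have probabilities $w$ and $v$, and $P(B\cap W)=\Gamma$. Let $\Pi=P(W\mid N)=\Phi(-N-h)$. The right side of the claim minus the left side is
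$$E\big[1_B\{(2+\theta)(1-\Pi)-1\}+1_{B^c}\Pi/\theta\big]\ge Eg(\Pi),$$
where $g(y)=\min\{1+\theta-(2+\theta)y,\ y/\theta\}$.

The graph of $g$ joins $(0,0)$, $(\theta/(1+\theta),1/(1+\theta))$ and $(1,-1)$ by straight lines. Hence $\int_0^1g=0$, and $g$ changes sign once, from positive to negative, at some $y_0$. The density of $\Pi$ is $f(y)=\exp\{-h\Phi^{-1}(y)-h^2/2\}$, which is nonincreasing. Therefore
$$Eg(\Pi)=\int_0^1g(y)\{f(y)-f(y_0)\}\,dy\ge0.\qquad\square$$

**LEMMA 3.2.** *Let $e$ and $\omega$ be Borel maps whose values are sets of at most $k$ genes. Suppose $P\{j\in\omega(Z+RZ')\}\le1/2$ for every $j$. Then, with an absolute constant $C_0$,*
$$E|e(Z)\triangle\omega(Z+RZ')|\ge E|e(Z)|/c_*-C_0k\,E|R-1|.$$
*This also holds with $R\equiv1$.*

*Proof.* Put $\rho=(1+R^2)^{-1/2}$. We first show that, for an absolute $C$ and all $w,v\in[0,1]$,
$$|\Gamma_\rho(w,v)-\Gamma_{1/\sqrt2}(w,v)|\le C(w+v)|R-1|. \tag{6}$$
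This is immediate if $R<1/2$, or if $w$ or $v$ is 0 or 1. Otherwise both correlations lie in $[0,0.9]$ and differ by at most $|R-1|$. The derivative of $\Gamma$ in the correlation is the bivariate normal density at $(x,y)=(\Phi^{-1}(w),\Phi^{-1}(v))$. On this range the density is at most
$$e^{-(x^2+y^2)/3.8}\le e^{-\min(x^2,y^2)/1.9}\le C\bar\Phi\{\min(|x|,|y|)\}\le C(w+v),$$
which proves (6).

For a fixed gene, put $w=P\{j\in e(Z)\}$, $v_R=P\{j\in\omega(Z+RZ')\mid R\}$ and $v=Ev_R$. Given $R$, the vectors $Z$ and $\rho(Z+RZ')$ form a pair as in (G2). The function $\Gamma_{1/\sqrt2}(w,\cdot)$ is concave, because its derivative $\Phi\{\sqrt2\Phi^{-1}(w)-\Phi^{-1}(\cdot)\}$ decreases. Thus (G2), (6) and Jensen's inequality give
$$P\{j\in e(Z)\cap\omega(Z+RZ')\}\le\Gamma_{1/\sqrt2}(w,v)+CE\{(w+v_R)|R-1|\}.$$
By Lemma 3.1, gene $j$ lies in the symmetric difference with probability at least $w/c_*-2CE\{(w+v_R)|R-1|\}$. Sum over genes, noting that the sums of $w$ and of $v_R$ are each at most $k$. $\square$

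### 3.2. *Proof of Theorem 3.1*

If misleading samples were too common, a typical normal vector would lie close to one of them. The bootstrap from that sample would then reach the region where (3) holds, contradicting Lemma 3.2.

*Step 1: the estimated covariance.* Define
$$H_x=\{y:c|s(x)\triangle s(y)|\ge|s(x)|\},\qquad u(x)=P(x+RZ'\in H_x).$$
Take independent copies $R_1,\dots,R_m$ of $R$. Given $X_0$, the indicators of $X_0+R_iX_i\in H_{X_0}$ are independent with mean $u(X_0)$. By (2), $\hat u$ is the conditional expectation of their average given $(X_0,V)$. Using Jensen's inequality as in Hoeffding (1963),
$$E(2^{-m\hat u}\mid X_0)\le e^{-mu(X_0)/2}.$$
Hence $P\{\hat u\le\alpha,\ u(X_0)>2\alpha\}\le(2/e)^{m\alpha}\le e^{-m\alpha/4}$. By (1), it remains to show that $A=\{x:u(x)\le2\alpha\}$ satisfies
$$P(Z\in A)\le\bar\Phi(t),\qquad t=z_{2\alpha}-\sqrt2z_\delta.$$

*Step 2: moving to a typical point.* Suppose not, and choose a compact $A_0\subset A$ of probability at least $\bar\Phi(t)$. Let $x(z)$ be the lexicographically first nearest point of $A_0$ to $z$, and let $\ell(z)=\|x(z)-z\|$. By (G1), $\ell(Z)$ is stochastically no larger than $(t+N)_+$.

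Fix $z$, abbreviate $x=x(z)$ and $\ell=\ell(z)$, and put $u_R=P(x+RZ'\in H_x\mid R)$. The Neyman–Pearson lemma gives the first inequality in
$$P(z+RZ'\in H_x\mid R)\le\Phi\{\Phi^{-1}(u_R)+\ell/R\}\le\Phi\{\Phi^{-1}(u_R)+\ell\}+(2+\ell)|R-1|.$$
The second follows by treating $R<1/2$ and $R\ge1/2$ separately. The map $u\mapsto\Phi\{\Phi^{-1}(u)+\ell\}$ is increasing and concave, and $Eu_R\le2\alpha$. Therefore
$$P(z+RZ'\in H_x)\le\Phi(\ell-z_{2\alpha})+(2+\ell)\tau.$$
Put $U=Z+RZ'$. Averaging over $z$ and using the hypotheses on $\alpha$ and $m$,
$$P(U\in H_{x(Z)})\le\Phi\{(t-z_{2\alpha})/\sqrt2\}+2\alpha+(3+z_\alpha)\tau\le3\delta.$$

Write $e(z)=s(x(z))$ and $d(z)=|e(z)|$. We have $d\ge1$, since $u(x)=1$ when $s(x)$ is empty. We have shown that
$$|e(Z)\triangle s(U)|<d(Z)/c\quad\text{with probability at least }1-3\delta. \tag{7}$$

*Step 3: large values of $d$ are rare.* Since $c>2$, the event in (7) implies $d(Z)/2<|s(U)|<3d(Z)/2$. Let
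$$Z''=2U/(1+R^2)-Z.$$
Given $R$, a comparison of covariances shows that $(Z'',U)$ has the same law as $(Z,U)$. Applying (7) to both pairs gives $P\{d(Z)>3d(Z'')\}\le6\delta$.

Given $R$, the cross-covariance of $Z$ and $Z''$ is $(1-R^2)/(1+R^2)$ times the identity, and this coefficient is at most $2|R-1|$ in absolute value. Let $M\ge1$ be a median of $d(Z)$. By (G3),
$$6\delta\ge P\{d(Z)>3M,\ d(Z'')\le M\}\ge\tfrac12P\{d(Z)>3M\}-\tfrac12\tau.$$
As $\tau\le\delta$, we obtain $P\{d(Z)>3M\}\le13\delta$.

*Step 4: trimming.* Let $\bar e$ equal $e$ when $|e|\le3M$, and be empty otherwise. Let $\bar s$ equal $s$ when $|s|\le5M$, and be empty otherwise. With probability at least $1-16\delta$, the event in (7) occurs and neither set is trimmed. In every case $|\bar e\triangle\bar s|\le8M$. Trimming preserves (3), so Lemma 3.2 gives
$$\frac{E|\bar e(Z)|}{c_*}-5C_0\delta M\le E|\bar e(Z)\triangle\bar s(U)|\le\frac{E|\bar e(Z)|}{c}+128\delta M.$$
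Take $K>4(128+5C_0)$. Then $\delta\le1/52$, so $E|\bar e(Z)|\ge(1/2-13\delta)M\ge M/4$. The display now gives $\epsilon\le4(128+5C_0)\delta$, which contradicts $\delta=\epsilon/K$. $\square$

### 3.3. *Proof of (4) and (5)*

We use the duality between transport and exponential inequalities, as in Bobkov and Götze (1999). Here $R\equiv1$.

Let $f(x)$ be the logarithm of the maximum in (4) when $X_0=x$, and let $T(x)$ be the first maximizer in a fixed ordering of lists. The function $f$ is bounded. Let $\nu$ have density $e^f/Ee^{f(Z)}$ with respect to the law of $Z$, and take $X$ from (G4). Then
$$\log Ee^{f(Z)}=Ef(X)-\mathrm{KL}(\nu).$$

For bounded $h$ and fixed $x,z$, a change of measure and Jensen's inequality give
$$\log Ee^{h(x+Z')}\ge Eh(z+Z')-\|x-z\|^2/2.$$
Apply this to the denominator of (4), conditionally on $Z$, with $x=X$ and $z=Z$. Writing $e(Z)=T(X)\triangle S^\dagger$, we find
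$$Ef(X)\le\lambda E|e(Z)|-c_*\lambda E|e(Z)\triangle s(Z+Z')|+\tfrac12E\|X-Z\|^2.$$
The first two terms have a nonpositive sum by Lemma 3.2. The last is at most $\mathrm{KL}(\nu)$ by (G4). This proves (4).

For (5), define $f$ and $T$ from (5) and repeat the argument. For each $j\notin S^\dagger$, let $B=\{j\in T(X)\}$ and $W=\{j\in s(Z+Z')\}$. By (3), (G2) and Lemma 3.1,
$$P(B)\le(2+\theta)P(B\setminus W)+\theta^{-1}P(W\setminus B).$$
The sum of these inequalities takes the place of Lemma 3.2. Genes in $S^\dagger$ only increase the denominator. $\square$

### 3.4. *Proof of Theorem 3.4*

We compare exchangeable observations in pairs, a device related to the tournament argument of Barber et al. (2021).

For a cutoff rule, each set $\{x:j\in s(x)\}$ is empty or is a half-space that excludes the origin. Writing $\Delta(x,y)=|s(x)\triangle s(y)|$, we claim that
$$|s(x)|+|s(y)|\le\Delta(x,x+y)+\Delta(y,x+y)+2\Delta(x,x-y)+2\Delta(y,y-x). \tag{8}$$
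This can be checked gene by gene. If exactly one of $x,y$ is in the half-space, then $x+y$ disagrees with one of them. If both are in it, then at least one of $x-y$ and $y-x$ is not, since their midpoint is the origin.

For $0\le i\le m$, let $r_i$ be the quantile obtained when $X_i$ plays the role of $X_0$ and the other $m$ vectors form $V$. The events $A_i=\{|s(X_i)|>3r_i\}$ are exchangeable, and we must bound $q=P(A_0)$. From $E(\sum_i1_{A_i})^2\ge(nq)^2$ we get
$$P(A_0\cap A_1)\ge q(nq-1)/m.$$

On $A_0\cap A_1$, inequality (8) forces one of the four events
$$\Delta(X_0,X_0\pm X_1)>r_0,\qquad\Delta(X_1,X_1\pm X_0)>r_1.$$
Membership of a half-space changes at most once along a ray, so $\Delta(x,x+ry)$ is nondecreasing in $r\ge0$. Since $P(R\ge1)=\pi_n$, (2) gives
$$\pi_nP\{A_0,\ \Delta(X_0,X_0\pm X_1)>r_0\}\le P\{A_0,\ \Delta(X_0,X_0\pm RX_1)>r_0\}\le\alpha q.$$
The same holds with 0 and 1 exchanged. Hence $q(nq-1)/m\le4\alpha q/\pi_n$, which gives the theorem. $\square$

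## 4. LEAST FAVORABLE CONFIGURATIONS

We now prove Theorem 3.2 and the optimality statement of Theorem 3.3. Put $a=\Phi^{-1}(1/\sqrt2)$ and
$$F(x,y)=P\{\operatorname{sign}(x+N)\ne\operatorname{sign}(y+N+N')\}.$$
The variables $a+N$ and $a-N'$ are independent and identically distributed, with difference $N+N'$. Consequently
$$F(a,0)=\tfrac12\Phi(a)^2+\tfrac12\bar\Phi(a)^2=\Phi(a)/c_*. \tag{9}$$
Conditioning on $N+N'=-y$ gives
$$\frac{\partial F}{\partial y}=-\frac{\phi(y/\sqrt2)}{\sqrt2}\Big\{2\Phi\Big(\frac{2x-y}{\sqrt2}\Big)-1\Big\}<0\quad\text{for }y<2x. \tag{10}$$

In each example $\mu=0$ and $\Sigma=n\Sigma_0$, with $\Sigma_0$ nonsingular. For fixed $p$, the law $N(0,\hat\Sigma/n)$ converges in probability to $N(0,\Sigma_0)$ in total variation. Thus each $E\hat p_j$ converges to its known-covariance value. If $u_0$ is the known-covariance version of $\hat u$, then by (1) the lower limit of the failure probability is at least $P(u_0<\alpha)$.

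We may then let $p\to\infty$. By Fatou's lemma, the worst-case limit is at least the probability of any event on which $\limsup_pu_0<\alpha$ almost surely.

### 4.1. *Cutoff rules*

Use the rule $\{j:\mu_j>0\}$, so that $\mathcal S$ is empty. For a single gene with $\Sigma_0=1$ and $c\ge1$, we have $u_0=\bar\Phi(\hat\mu)$ when $\hat\mu>0$. Hence $\Psi^0_c(\alpha)\ge\alpha$ for $\alpha<1/2$. Together with Theorem 3.1, this proves (i).

Now let $c<c_*$. Take equicorrelated genes $\hat\mu_j=\sigma\xi+N_j$, where $\xi,N_1,N_2,\dots$ are independent standard normal variables. Let $\xi^*$ be the common factor in the bootstrap noise. By the strong law,
$$D/p\to\Phi(\sigma\xi),\qquad\tilde D/p\to F(\sigma\xi,\sigma\xi+\sigma\xi^*).$$
By (9) and (10), $cF(a,y)<\Phi(a)$ for $0\le y\le2a$. By continuity there is $\eta>0$ such that $cF(x,y)<\Phi(x)$ whenever $a\le x\le(1+\eta)a$ and $|y-x|\le(1+2\eta)a$.

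Put $z=z_{\alpha/4}$ and $\sigma=(1+2\eta)a/z$. When $a\le\sigma\xi\le(1+\eta)a$, we have $\limsup_pu_0\le P(|\xi^*|>z)=\alpha/2$. Therefore
$$\Psi_c^0(\alpha)\ge P\Big\{\frac z{1+2\eta}\le\xi\le\frac{(1+\eta)z}{1+2\eta}\Big\}=\alpha^{(1+2\eta)^{-2}+o(1)}.$$
This is the first claim of (ii).

### 4.2. *General rules*

Take $\Sigma_0=I$ on coordinates $0,\dots,p$, and let coordinate 0 set the cutoff:
$$S(x)=\{j\ge1:x_j+\psi(x_0)>0\}.$$
Write $\xi$ and $\xi^*$ for the sample noise and bootstrap noise in coordinate 0. Both choices of $\psi$ below make every limiting $E\hat p_j$ smaller than 1/2, so that $S^\dagger$ is empty for large $n$. Then
$$D/p\to\Phi\{\psi(\xi)\},\qquad\tilde D/p\to F\{\psi(\xi),\psi(\xi+\xi^*)\}.$$

First let $c<c_*$. Choose $\eta>0$ with $cF(a,-\eta)<\Phi(a)$, and then $t$ with $\Phi(-\eta/\sqrt2)+\bar\Phi(t/\sqrt2)<1/2$. Let $\psi=a$ on $(t,\infty)$ and $\psi=-\eta$ elsewhere. The choice of $t$ gives the required bound on $E\hat p_j$.

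On $\{\xi>t\}$, the limit of $\tilde D/p$ is at most $F(a,-\eta)$ for every $\xi^*$, by (10). So $u_0\to0$ there, and $\Psi_c(\alpha)\ge\bar\Phi(t)$ for every $\alpha$. This completes (ii).

In the same example take $T=\hat S$ and $\lambda=\Lambda/p$. The left side of (4), with $c$ in place of $c_*$, has lower limit at least
$$\bar\Phi(t)\exp[\Lambda\{\Phi(a)-cF(a,-\eta)\}].$$
This exceeds 1 for large $\Lambda$, which completes Theorem 3.3.

Finally let $\epsilon=1/c_*-1/c$ be small and positive. By (9) and (10), there is an absolute $K'$ such that $\eta=K'\epsilon<1/2$ satisfies $F(a,a)\le F(a,\eta)<\Phi(a)/c$. Put $b=\sqrt2z_\eta$ and $t=z_\alpha-b$. For small $\alpha$, let $\psi$ equal $-\infty$, $\eta$ and $a$ on $(-\infty,-b]$, $(-b,t]$ and $(t,\infty)$ respectively. The limiting $E\hat p_j$ is at most
$$(1-\eta)\Phi(\eta/\sqrt2)+\bar\Phi(t/\sqrt2)\le\tfrac12(1-\eta^2)+\bar\Phi(t/\sqrt2),$$
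which is below 1/2 for small $\alpha$. On $\{\xi>t\}$,
$$\limsup_pu_0\le P^*(\xi+\xi^*\le-b)<\alpha.$$
Hence $\Psi_c(\alpha)\ge\bar\Phi(t)$, which is (iii). $\square$

## 5. IMPLICATIONS FOR THE LEUKEMIA ANALYSIS

In the leukemia analysis of van der Laan and Bryan (2001), membership of the subset is decided by a two-sided cutoff on the mean, with $n=27$. They select 147 genes and report an average bootstrap sensitivity of 0.88 and an average bootstrap subset size of 153.8. These figures give $E^*\tilde D\approx42$.

We have not reanalyzed the data, and the quantile needed for Theorem 3.4 was not published. If that quantile is at least the mean, the bound under the normal model allows 126 or more errors. A bootstrap sensitivity of 0.88 therefore gives only a weak guarantee.

Much of this weakness is real. Suppose that 140 independent genes sit on the cutoff, 77 lie far beyond it, and the rest fall far short of it. About 147 genes will be selected. With known variances the bootstrap drops 17.5 genes on average and adds as many, so it reports sensitivity and predictive value near 0.88. The actual predictive value is near $77/147\approx0.52$.

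## 6. DISCUSSION

For normal data and rules based on the mean, the bootstrap error count controls the actual count however many genes there are and however close they lie to the boundary. The critical factor $1+\sqrt2$ arises when a shared disturbance misclassifies a fraction $1/\sqrt2$ of the borderline genes. A bootstrap draw that undoes the disturbance changes the status of only a fraction $1-1/\sqrt2$.

The constant $K$ is large, so Theorem 3.1 serves mainly to locate the threshold. Theorems 3.3 and 3.4 are the ones suited to numerical use, and we do not claim that they improve on bounds designed for multiple testing. Two questions remain open: the behavior of the quantile bound at exactly $c=c_*$, and whether particular correlation-based rules admit a finite factor.
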